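# GRADIENT-VARIATION REGRET WITHOUT SMOOTHNESS: NEARLY TIGHT BOUNDS FOR DETERMINISTIC ONE-GRADIENT DECENTRALIZED ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For smooth convex losses, $N$ agents on a network with spectral gap $\rho$ can achieve regret $\widetilde{\mathcal O}(N\rho^{-3/4}\sqrt{V_T})$, up to an additive term, where $V_T$ is the gradient variation. The known algorithm is deterministic and evaluates one gradient per agent per round. We determine what algorithms with these two properties can achieve when the losses are only Lipschitz. On cycles, with a $d$-dimensional ball as the decision set and a budget $V_T\le v$, their minimax regret is

$$N\sqrt v\,\Big(\rho^{-3/4}+(d/\rho)^{3/8}+d^{1/2}\Big)$$

up to a factor $\mathcal O(\sqrt{\log T})$. This holds when $v\gtrsim N^2d\log T$ and $T$ exceeds a polynomial in $N$, $d$ and $v$. Up to logarithms, the smooth rate therefore survives exactly when $d\lesssim1/\rho$. The lower bound allows unlimited messages, and it gives $\Omega(\sqrt{dv})$ already for a single learner. The upper bound holds on every connected graph in terms of its diameter. Its algorithm knows $v$, aggregates over a spanning tree, and queries points other than its decisions.

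## 1 INTRODUCTION

In decentralized online convex optimization (D-OCO), $N$ agents occupy the vertices of a graph. Each agent repeatedly chooses a decision, receives feedback on a private convex loss, and exchanges messages with its neighbors. Its decisions are evaluated on the sum of all private losses and compared with the best fixed decision. For Lipschitz losses, the optimal worst-case regret is $\widetilde\Theta(N\rho^{-1/4}\sqrt T)$ (Wan et al., 2025).

Anonymous (2026) recently replaced the horizon in this bound by the gradient variation $V_T$. Their algorithm, DOFTRL-GT, has leading term $\widetilde{\mathcal O}(N\rho^{-3/4}\sqrt{V_T})$, and they prove a matching lower bound on cycles. The guarantee requires $L$-smooth losses and contains an additive term proportional to $L$. It therefore gives no information about losses with very sharp corners.

The usual argument for the necessity of smoothness uses a fixed loss in a dimension that grows with the horizon (Yang et al., 2014). In dimension $d$, cutting-plane methods minimize a fixed loss at a geometric rate. One might thus hope to replace $L$ by a polynomial in $d$ and $\log T$ and leave the leading term unchanged. This suggests the following question.

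> *Does the rate $N\rho^{-3/4}\sqrt{V_T}$ survive without smoothness, and what replaces it when it does not?*

**Contributions.** We answer this question for deterministic algorithms that evaluate one gradient per agent per round, the class to which DOFTRL-GT belongs. Table 1 summarizes the results.

- In Section 3, we introduce Balanced Probing with Replay (BPR). For Lipschitz convex losses and a known budget $v\ge V_T$, its regret depends only logarithmically on $T$. Its main ingredient is a decentralized subgradient scheme in which the agents query different points, yet their average query points coincide exactly.
- In Section 4, we prove a lower bound on cycles that matches the leading term of BPR up to $\mathcal O(\sqrt{\log T})$. It exceeds the lower bound of Anonymous (2026) by a polynomial factor once $d\gg1/\rho$. For $\rho^{-1}\le d\le\rho^{-3}$, network and dimension combine into the factor $(d/\rho)^{3/8}$. The bound holds for arbitrarily large $v$ at polynomial horizons, so no additive term polynomial in $N$, $d$ and $\log T$ can absorb it.

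| Result | Losses | Algorithms | Leading term |
|---|---|---|---|
| Wan et al. (2025) | Lipschitz | all | $\widetilde\Theta(N\rho^{-1/4}\sqrt T)$ |
| Anonymous (2026) | smooth | all | $\widetilde\Theta(N\rho^{-3/4}\sqrt v)$ |
| Theorem 1 | Lipschitz | deterministic, one gradient | $\widetilde{\mathcal O}\big(N\sqrt v\,(\rho^{-3/4}+(d/\rho)^{3/8}+d^{1/2})\big)$ |
| Theorem 2 | Lipschitz | deterministic, one gradient | $\Omega\big(N\sqrt v\,(\rho^{-3/4}+(d/\rho)^{3/8}+d^{1/2})\big)$ |

Table 1: Regret for convex losses, with $V_T\le v$ in the last three rows. Additive terms are omitted, and tildes hide logarithms of $N$, $1/\rho$ and $T$. Lower bounds are for cycles and sufficiently long horizons.

### 1.1 Related Works

**Gradient-variation regret.** Centralized $\mathcal O(\sqrt{V_T})$ bounds for smooth losses are due to Chiang et al. (2012) and Yang et al. (2014). For Hölder-smooth losses of order $\nu$, Zhao et al. (2025) obtain $\mathcal O(\sqrt{V_T}+T^{(1-\nu)/2})$, which is $\mathcal O(\sqrt T)$ in the Lipschitz case. Recent related results concern optimism under arbitrary delays (Esposito et al., 2026) and minimax small-loss regret (Sakaue, 2026). We know of no published lower bound for Euclidean first-order feedback in which the dimension multiplies $\sqrt{V_T}$ as $V_T\to\infty$.

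**Nonsmooth and decentralized optimization.** Offline nonsmooth problems can be solved to accuracy of order $1/n$ with $n$ network-wide exchanges and $n^2$ local subgradients (Scaman et al., 2018; Lan et al., 2020). Our probing scheme has the same complexity and adds exact agreement of the average queries. Our lower bound builds on resisting oracles (Nemirovski & Yudin, 1983), on chains split between distant agents (Arjevani & Shamir, 2015; Scaman et al., 2018), and on the triangular pulses of Anonymous (2026). Classical resisting oracles use up fresh coordinates as they proceed. The new step lets them reuse the same $d$ coordinates indefinitely.

**Algorithmic ingredients.** Building a metric from subgradient differences goes back to the $r$-algorithm of Shor (1985). We analyze the metric with the log-determinant potential of Hazan et al. (2007) and retain negative Bregman terms as in Yan et al. (2024). The treatment of constraints adapts Cutkosky & Orabona (2018). Interleaving copies to absorb delay follows Weinberger & Ordentlich (2002).

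## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal.

In round $t\in[T]$, agent $j\in[N]$ chooses a decision $x_{t,j}\in\mathcal X$ and has a local loss $f_{t,j}$. With $f_t=\sum_jf_{t,j}$, define

$$\mathrm{Reg}_T(i)=\sum_{t=1}^Tf_t(x_{t,i})-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u),\qquad \mathrm{Reg}_T=\max_i\mathrm{Reg}_T(i).$$

The gradient variation is that of Anonymous (2026):

$$\delta_{t,j}=\sup_{x\in\mathcal X}\|\nabla f_{t,j}(x)-\nabla f_{t-1,j}(x)\|,\qquad V_T=\frac1N\sum_{t=2}^T\sum_{j=1}^N\delta_{t,j}^2. \tag{1}$$

**Assumption 1.** *$\mathcal X\subset\mathbb R^d$ is closed and convex, $0\in\mathcal X$, and $\|x\|\le R$ on $\mathcal X$.*

**Assumption 2.** *Each $f_{t,j}$ is convex and differentiable, with $\|\nabla f_{t,j}\|\le G$ on $\mathcal X$.*

Differentiability makes (1) unambiguous. No smoothness constant is assumed.

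**One-gradient protocol.** Together with its decision, each agent chooses one query point in $\mathcal X$. It then learns the value and gradient of $f_{t,j}$ at that point and sends arbitrary messages to its neighbors. Information thus crosses one edge per round. The graph and all parameters are known to the agents.

**Assumption 3.** *The graph is fixed and connected. It supports a symmetric, stochastic, positive semidefinite mixing matrix $W$ with spectral gap $\rho=1-\sigma_2(W)>0$.*

Let $B$ be one plus the diameter. An exact network average takes at most $2B$ rounds on a breadth-first spanning tree. For $N\ge2$ we have $B=\mathcal O(\rho^{-1/2}\log N)$. Indeed, Ye et al. (2023, Proposition 1) give polynomials $p_k$ of degree $k$ with

$$\|p_k(W)-\mathbf 1\mathbf 1^\top/N\|\le\sqrt{14}\,\big(1-(1-2^{-1/2})\sqrt\rho\big)^k.$$

Once the right side is below $1/N$, all entries of $p_k(W)$ are positive, so the diameter is at most $k$.

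Finally, set

$$\Lambda=\log(1+T),\qquad \Psi(B,d)=B^{3/2}+B^{3/4}d^{3/8}+d^{1/2}.$$

## 3 BALANCED PROBING WITH REPLAY

Removing smoothness creates two difficulties. First, a small disagreement between agents may hide a steep part of one agent's loss. Second, a change in the observed gradient may come either from moving the query point or from a change in the loss. BPR has one mechanism for each.

- **Balanced probing.** The agents take local steps whose average is exactly the same for everyone. Convexity then controls every local loss at that common average.
- **Replay.** Earlier query points are evaluated again in adjacent rounds, so that only one round of variation contaminates each gradient difference. These differences update a metric.

**Extended gradients.** Let $\Pi$ be the Euclidean projection onto $\mathcal X$. For $q\in\mathbb R^d$, define

$$g_{t,j}(q)=\nabla f_{t,j}(\Pi q)+2G\,\frac{q-\Pi q}{\|q-\Pi q\|}, \tag{2}$$

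where the second term is zero if $q\in\mathcal X$. This vector costs one query and has norm at most $3G$.

**Coefficients.** Fix an integer $n\ge5$ and let $m=n^2$. Split $[m]$ into $n$ consecutive *batches* of lengths $2n-1,2n-3,\dots,1$. Let $\varepsilon_k\in\{\pm1\}$ be constant within each batch and alternate between batches. Lemma 1 supplies unit vectors $\omega_k\in\mathbb R^2$ such that $\sigma_k=(\varepsilon_k,\omega_k)\in\mathbb R^3$ satisfies

$$\Big\langle\sigma_k,\sum_{l>k}\sigma_l\Big\rangle=0\qquad\text{for all }k\in[m]. \tag{3}$$

**Schedule.** Let $P=\lceil B/n\rceil$ and $K=(2P+1)m$. A *phase* has $K$ rounds. It consists of the $n$ batches, each preceded by a *gap* of $2Pn\ge2B$ rounds. Two independent copies of Algorithm 1 alternate, starting in phases 1 and 2. A copy probes during the batches of one phase and replays during the gaps of the next. These $K$ rounds form one of its *steps*.

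**Algorithm 1: BPR (one copy, agent $j$)**

Initialize $y_1=0$ and $A_1=\lambda I$. Set $\bar x_0$, $a_0$, $a_{0,j}$ and all $q^0_{k,j}$, $g^0_{k,j}$ to zero. For $s=1,2,\dots$:

1. **Probe.** For $k=1,\dots,m$, play $\bar x_{s-1}$ and, in the current round $t$, compute
$$q^s_{k,j}=y_s-\frac{24}{m}A_s^{-1}\sum_{l<k}\Big[\langle\sigma_k,\sigma_l\rangle\, b_{l,j}+(1-\varepsilon_k\varepsilon_l)\,\bar b_l\Big], \tag{4}$$
$$g^s_{k,j}=g_{t,j}(q^s_{k,j}),\qquad b_{k,j}=g^s_{k,j}-a_{s-1,j}+a_{s-1}+\tfrac1{24}A_s(q^s_{k,j}-y_s).$$
Here $\bar b_l=\frac1N\sum_ib_{l,i}$.
2. **Match.** Set $a_{s,j}=\frac1m\sum_kg^s_{k,j}$ and $\bar x_s=\Pi\big(\frac1m\sum_kq^s_{k,j}\big)$. Choose a cyclic shift $\pi$ of $[m]$ that maximizes $\sum_k\|g^s_{k,j}-g^{s-1}_{\pi(k),j}\|^2_{A_s^{-1}}$.
3. **Replay.** Make $P$ passes over $k\in[m]$. For each $k$, evaluate (2) at $q^{s-1}_{\pi(k),j}$ and then at $q^s_{k,j}$ in two adjacent rounds. Call the difference of the two answers $z$. Play $\bar x_s$ in the first $(P+1)m$ replay rounds and $\bar x_{s-1}$ in the others.
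4. **Update.** Let $a_s=\frac1N\sum_ia_{s,i}$. Let $\ell_s$ be the average of all $NK$ extended gradients observed in the step, and let $Z_s$ be the average of $zz^\top$ over all $NPm$ replay pairs. Set
$$A_{s+1}=A_s+\gamma Z_s,\qquad y_{s+1}=\arg\min_{y\in\mathcal X}\Big\{\langle\ell_s,y\rangle+\tfrac12\|y-y_s\|^2_{A_{s+1}}\Big\}.$$

The coefficient $1-\varepsilon_k\varepsilon_l$ vanishes within a batch. Hence (4) needs network averages only from completed batches, and the gaps provide time to compute them. The averages for the update are computed in the first gap of the copy's next probing phase. By Lemma 2, $\bar x_s$ is the same for all agents.

### 3.1 Regret Guarantees

Given a budget $v$, choose

$$n=\min\Big\{5B,\ \max\big\{5,\lceil(d\Lambda/B^2)^{1/4}\rceil\big\}\Big\},\quad \lambda=\frac{3000\sqrt{Kv}}R,\quad \gamma=\min\Big\{\frac1{36GR},\ \frac1R\sqrt{\frac{Kd\Lambda}{mv}}\Big\}. \tag{5}$$

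**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, the graph is fixed and connected, and $v\ge\max\{V_T,G^2\}$. With the parameters (5), BPR is a deterministic one-gradient algorithm satisfying*

$$\mathrm{Reg}_T=\mathcal O\Big(NR\sqrt v\;\Psi(B,d\Lambda)+NGRBd\Lambda\Big).$$

Substituting $B=\mathcal O(\rho^{-1/2}\log N)$ gives the rate in Table 1. When $d\Lambda\le B^2$, the leading term is $NRB^{3/2}\sqrt v$, as for smooth losses.

### 3.2 Proof Sketch

Probing computes an approximate proximal step from $y_s$. Its error is $\mathcal O(1/m)$ times the mean squared spread of the observed gradients, measured in the norm of $A_s^{-1}$. Replay adds this spread to the metric, so a log-determinant argument bounds the total spread by about $d\Lambda/\gamma$.

Increasing the metric has a cost. A large gradient difference shows that one of the two tangent planes lies well below the loss at the comparator, and this slack pays most of the cost. The unpaid part comes from the change of the loss between the two adjacent rounds. Altogether,

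$$\frac{\mathrm{Reg}_T}{N}\lesssim K\lambda R^2+\frac{K^2v}\lambda+\gamma R^2v+\frac{K}{m}\cdot\frac{d\Lambda}{\gamma}.$$

Since $K=\mathcal O(nB)$, tuning $\lambda$ and $\gamma$ gives the leading term $R\sqrt v\,\big((nB)^{3/2}+\sqrt{d\Lambda B/n}\big)$. Optimizing $n$ produces the exponent $3/8$. Appendix B contains the full proof.

## 4 LOWER BOUNDS

In this section $\mathcal X$ is the Euclidean ball of radius $R$ in $\mathbb R^d$. On the cycle with $N$ vertices and Laplacian $\mathcal L$, we take $W=I-\mathcal L/4$. Then $\rho=\sin^2(\pi/N)$, so $2/N\le\sqrt\rho\le\pi/N$.

### 4.1 Gradient-Variation Lower Bounds

**Theorem 2.** *Consider the cycle with $N$ a multiple of 4. Let $d\ge1$, $v\ge G^2$ and $T\ge12(N^2+d^{3/2})v^2/G^4$. For every deterministic one-gradient algorithm and every agent $i$, some loss sequence satisfying Assumption 2 and $V_T\le v$ forces*

$$\mathrm{Reg}_T(i)=\Omega\Big(NR\sqrt v\,\big(\rho^{-3/4}+(d/\rho)^{3/8}+d^{1/2}\big)\Big).$$

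**Theorem 3.** *Let $N=1$, with the same conditions on $d$, $v$ and $T$. For every deterministic one-gradient algorithm, some loss sequence satisfying Assumption 2 and $V_T\le v$ forces $\mathrm{Reg}_T=\Omega(R\sqrt{dv})$.*

The proofs, given in Appendix C, have two stages. We first run the algorithm on short episodes of *provisional* losses. In each episode its decisions have essentially nonnegative loss, while the observed gradients have a large sum.

For the middle term, the episode contains linear pulses that can be exploited only by moving along a hidden valley. The walls of the valley are divided between two distant groups of agents. Finding its direction takes about $d^{1/4}\rho^{-1/4}$ rounds, which then replaces the network delay $\rho^{-1/2}$.

After many episodes, no point of $\mathbb R^d$ need lie in all the valleys. The second stage therefore shears each loss so that one comparator benefits from every episode. The shear changes nothing that the algorithm observed. Its extra variation is governed by the components of the observed gradients along the comparator, and we arrange for these to carry only an $\mathcal O(1/d)$ share of the total energy.

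### 4.2 The Minimax Rate

Let $\mathcal R^\star$ be the infimum over deterministic one-gradient algorithms of the worst-case $\mathrm{Reg}_T$ under Assumption 2 and $V_T\le v$.

**Corollary 4.** *Under the conditions of Theorem 2, suppose also that $v\ge G^2N^2d\Lambda$. Then, up to a factor $\mathcal O(\sqrt\Lambda)$,*

$$\frac{\mathcal R^\star}{NR\sqrt v}\asymp\begin{cases}\rho^{-3/4},&d\le\rho^{-1},\\ (d/\rho)^{3/8},&\rho^{-1}\le d\le\rho^{-3},\\ d^{1/2},&d\ge\rho^{-3}.\end{cases}$$

*Proof.* On the cycle, $B\le N\le\pi\rho^{-1/2}$. The extra condition gives $GBd\Lambda\le\sqrt{vd\Lambda}$, which absorbs the additive term of Theorem 1. Also $\Psi(B,d\Lambda)\le\sqrt\Lambda\,\Psi(B,d)$. Now compare with Theorem 2. ∎

For fixed $N$ and $d$, these conditions allow horizons ranging from polynomial to exponential in $v/G^2$.

## 5 CONCLUSION

For deterministic one-gradient algorithms, smoothness affects the leading term of gradient-variation regret. On cycles and in the range of Corollary 4, the minimax rate without smoothness has three regimes, with transitions at $d\asymp\rho^{-1}$ and $d\asymp\rho^{-3}$. The lower bound uses both determinism and the limit of one query per round, and makes no claim outside that class. We have not settled the remaining $\sqrt{\log T}$ factor, or whether the upper bound is attainable when agents must query their own decisions.

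## A Auxiliary Results

### A.1 Balanced Probing

**Lemma 1.** *There are unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^2$ for which (3) holds.*

*Proof.* The sum of the last $i^2$ signs has absolute value $|1-3+5-\cdots\pm(2i-1)|=i$. Between consecutive squares, the sum of the last $r$ signs is affine in $r$, while $\sqrt r$ is concave. Hence this sum has absolute value at most $\sqrt r$ for every $r$.

Choose the vectors in decreasing order of $k$. Write $\sum_{l>k}\sigma_l=(p,w)\in\mathbb R\times\mathbb R^2$. The relations already imposed and Pythagoras' theorem give $p^2+\|w\|^2=2(m-k)$. Since $p^2\le m-k$, we have $\|w\|\ge|p|$. Some unit vector $\omega_k$ therefore satisfies $\langle\omega_k,w\rangle=-\varepsilon_kp$. ∎

Write $\mathrm{av}$ for the average over $k\in[m]$ and $j\in[N]$.

**Lemma 2.** *For arbitrary vectors $b_{k,j}$, the points (4) have a mean $\bar q_s=\frac1m\sum_kq^s_{k,j}$ that does not depend on $j$. Moreover,*

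$$\mathrm{av}\,\langle b_{k,j},q^s_{k,j}-y_s\rangle\le-12\,\|\mathrm{av}\,b_{k,j}\|^2_{A_s^{-1}}+\frac{24}m\,\mathrm{av}\,\|b_{k,j}\|^2_{A_s^{-1}}.$$

*Proof.* When (4) is summed over $k$, the terms $\langle\sigma_k,\sigma_l\rangle b_{l,j}$ cancel by (3). The remaining terms are common to all agents.

For the inequality, use the inner product and norm of $A_s^{-1}$. The kernel $\langle\omega_k,\omega_l\rangle$ is positive semidefinite, and $\langle\sigma_k,\sigma_k\rangle=2$. Therefore

$$\sum_{l<k}\langle\sigma_k,\sigma_l\rangle\langle b_{k,j},b_{l,j}\rangle\ge\frac12\Big\|\sum_k\varepsilon_kb_{k,j}\Big\|^2-\sum_k\|b_{k,j}\|^2.$$

Expanding squares also gives

$$\sum_{l<k}(1-\varepsilon_k\varepsilon_l)\langle\bar b_k,\bar b_l\rangle=\frac12\Big\|\sum_k\bar b_k\Big\|^2-\frac12\Big\|\sum_k\varepsilon_k\bar b_k\Big\|^2.$$

Average the first relation over $j$ and add the second. By Jensen's inequality, the two signed sums together contribute a nonnegative amount. Multiplying by $-24/m^2$ gives the claim. ∎

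### A.2 Gradient Differences

For $u\in\mathcal X$ and $q\in\mathbb R^d$, define the slack

$$D_{t,j}(u;q)=f_{t,j}(u)-f_{t,j}(\Pi q)-\langle g_{t,j}(q),u-\Pi q\rangle.$$

Convexity, the inequality $\langle q-\Pi q,u-\Pi q\rangle\le0$, and (2) imply

$$D_{t,j}(u;q)\ge0,\qquad\langle g_{t,j}(q),q-\Pi q\rangle\ge G\|q-\Pi q\|,\qquad\|g_{t,j}(q)-g_{t-1,j}(q)\|\le\delta_{t,j}. \tag{6}$$

**Lemma 3.** *Let $z=g_{t,j}(q)-g_{t-1,j}(q')$ and $u,y\in\mathcal X$. Put $D=D_{t,j}(u;q)+D_{t-1,j}(u;q')$. Then*

$$\langle z,u-y\rangle^2\le24GR\,D+8R^2\delta_{t,j}^2+72G^2\big(\|q-y\|^2+\|q'-y\|^2\big).$$

*Proof.* For any single loss, expanding the definitions gives

$$\langle g(q)-g(q'),u-\Pi q\rangle=D(u;q')-D(u;q)-D(\Pi q;q')\le D(u;q').$$

Apply this in round $t-1$, and apply it in round $t$ with $q$ and $q'$ exchanged. By (6), both $\langle z,u-\Pi q\rangle$ and $-\langle z,u-\Pi q'\rangle$ are at most $D+2R\delta_{t,j}$.

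Let $X=|\langle z,u-y\rangle|$ and $e=2R\delta_{t,j}+6G\max\{\|q-y\|,\|q'-y\|\}$. Since $\|z\|\le6G$ and $\Pi$ is nonexpansive, $X\le D+e$ and $X\le12GR$. Hence $X^2\le12GRD+X^2/2+e^2/2$. Rearranging and expanding $e^2$ proves the lemma. ∎

## B Omitted Proof Details for Theorem 1

Fix $u\in\mathcal X$ and one copy of the algorithm, with complete steps $s=1,\dots,S$. Put $f_{0,j}\equiv0$, so that $\delta_{1,j}\le G$, and regard the initial zero gradients as recorded in round 0.

Let $\epsilon_{s,j}$ be the sum of $\delta_{t,j}$ over the rounds $t\ge1$ of the four phases ending with the replay phase of step $s$. It bounds the gradient distance between any two losses of agent $j$ in steps $s-1$ and $s$. Each round belongs to at most two of these windows. By Cauchy–Schwarz, the quantities $\xi_s=\frac1{\lambda N}\sum_j\epsilon_{s,j}^2$ satisfy

$$\sum_s\xi_s\le\frac{8K(V_T+G^2)}\lambda\le\frac{16Kv}\lambda. \tag{7}$$

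Let $\mathrm{Av}_s$ denote the average over all agents and the $K$ rounds of step $s$. In such a round, $x_t$ is the common decision, $q_{t,j}$ is the point where (2) is evaluated, and $g_{t,j}$ is the answer. Define

$$r_s=\mathrm{Av}_s\big[f_{t,j}(x_t)-f_{t,j}(u)\big],\qquad D_s=\mathrm{Av}_s\,D_{t,j}(u;q_{t,j}),\qquad U_s=\lambda\,\mathrm{Av}_s\|q_{t,j}-y_s\|^2.$$

Let $\theta=(P+1)/(2P+1)\in[1/2,1]$. Within step $s$, the list $q^s$ and the decision $\bar x_s$ each occupy a fraction $\theta$ of the rounds. The list $q^{s-1}$ and the decision $\bar x_{s-1}$ each occupy the remaining fraction.

**Lemma 4.** $\ r_s+D_s\le\mathrm{Av}_s\langle g_{t,j},q_{t,j}-u\rangle+2\sqrt{\xi_sU_s}$.

*Proof.* Subtract constants so that all losses in the step vanish at $y_s$. Let $\phi_j$ be one of agent $j$'s losses in the step. Then $|f_{t,j}(x)-\phi_j(x)|\le\epsilon_{s,j}\|x-y_s\|$ on $\mathcal X$. With $q=q_{t,j}$, (6) gives

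$$f_{t,j}(u)-D_{t,j}(u;q)\ge\phi_j(\Pi q)+G\|q-\Pi q\|-\epsilon_{s,j}\|q-y_s\|-\langle g_{t,j},q-u\rangle. \tag{8}$$

Let $\bar p\in\mathcal X$ be the mean of $\Pi q$ over agent $j$'s list $q^s$. By Jensen's inequality, the mean of $\phi_j(\Pi q)+G\|q-\Pi q\|$ over that list is at least

$$\phi_j(\bar p)+G\|\bar q_s-\bar p\|\ge\phi_j(\bar p)+G\|\bar x_s-\bar p\|\ge\phi_j(\bar x_s).$$

The same argument applies to the list $q^{s-1}$. Lists and decisions have matching frequencies, so the first two terms on the right of (8) average to at least $\mathrm{Av}_s\phi_j(x_t)$.

Matching frequencies also show that, for each $j$, the mean of $\|x_t-y_s\|$ over the step is at most that of $\|q_{t,j}-y_s\|$. Thus

$$\mathrm{Av}_sf_{t,j}(x_t)\le\mathrm{Av}_s\phi_j(x_t)+\mathrm{Av}_s\,\epsilon_{s,j}\|q_{t,j}-y_s\|.$$

Combine this with the average of (8), and use $\mathrm{Av}_s\,\epsilon_{s,j}\|q_{t,j}-y_s\|\le\sqrt{\xi_sU_s}$. ∎

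To describe the probing stage, define

$$\alpha_s=\|a_s\|^2_{A_s^{-1}},\qquad L_s=\|\ell_s\|^2_{A_s^{-1}},\qquad Q_s=\mathrm{av}\,\|q^s_{k,j}-y_s\|^2_{A_s},$$
$$M_s=\mathrm{av}\,\langle g^s_{k,j},q^s_{k,j}-y_s\rangle,\qquad\Gamma_s=\mathrm{av}\,\|g^s_{k,j}-a_{s-1,j}\|^2_{A_s^{-1}}.$$

These quantities are zero for $s=0$, and we set $y_0=0$. The symbols $r,D,U,\xi,\alpha,L,Q,\Gamma$ without a subscript denote sums over $s\in[S]$.

**Lemma 5.** *With the parameters (5),*

$$M_s\le-6\alpha_s+3\alpha_{s-1}-\frac{Q_s}{96}+\frac{72}m\Gamma_s,\qquad\Gamma\le\frac{4d\Lambda}\gamma+8\xi.$$

*Proof.* Apply Lemma 2. The vectors $a_{s-1}-a_{s-1,j}$ average to zero and $\bar q_s$ is common, so the left side there equals $M_s+Q_s/24$. Since $\mathrm{av}\,b_{k,j}=a_s+A_s(\bar q_s-y_s)/24$ and the matrices $A_s$ increase,

$$\|\mathrm{av}\,b_{k,j}\|^2_{A_s^{-1}}\ge\frac{\alpha_s}2-\frac{Q_s}{576},\qquad\mathrm{av}\,\|b_{k,j}\|^2_{A_s^{-1}}\le3\Big(\Gamma_s+\alpha_{s-1}+\frac{Q_s}{576}\Big).$$

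Substituting and using $m\ge25$ proves the first claim.

For the second, average the matching objective over all cyclic shifts. By Jensen's inequality, its maximum is at least $\sum_k\|g^s_{k,j}-a_{s-1,j}\|^2_{A_s^{-1}}$. Each replayed difference is within $2\epsilon_{s,j}$ of the corresponding recorded difference. Hence

$$\Gamma_s\le2\operatorname{tr}(A_s^{-1}Z_s)+8\xi_s.$$

By (5) and $v\ge G^2$, we have $\gamma G^2/\lambda\le1/108000$. Thus $\gamma Z_s\preceq\lambda I\preceq A_s$. Using $x\le2\log(1+x)$ on $[0,1]$,

$$\gamma\sum_s\operatorname{tr}(A_s^{-1}Z_s)\le2\log\frac{\det A_{S+1}}{\det A_1}\le2d\log(1+S)\le2d\Lambda.\qquad∎$$

*Proof of Theorem 1.* Optimality of $y_{s+1}$ gives $\|y_{s+1}-y_s\|^2_{A_{s+1}}\le L_s$ and

$$2\langle\ell_s,y_s-u\rangle\le\|u-y_s\|^2_{A_{s+1}}-\|u-y_{s+1}\|^2_{A_{s+1}}+L_s.$$

Summing over steps yields

$$\sum_s\langle\ell_s,y_s-u\rangle\le\frac{\lambda R^2}2+\frac L2+\frac\gamma2\sum_s\|u-y_s\|^2_{Z_s}. \tag{9}$$

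Each agent has $Pm\ge K/3$ disjoint replay pairs in each step. Lemma 3 and (5) therefore give

$$\frac\gamma2\sum_s\|u-y_s\|^2_{Z_s}\le36\gamma GR\,D+\frac{12\gamma R^2v}K+\frac{108\gamma G^2}\lambda U\le D+\frac{12\gamma R^2v}K+\frac U{768}. \tag{10}$$

Next, replace each replayed gradient by its recorded value. This gives

$$\mathrm{Av}_s\langle g_{t,j},q_{t,j}-y_s\rangle\le\theta M_s+(1-\theta)\big(M_{s-1}+\langle a_{s-1},y_{s-1}-y_s\rangle\big)+\sqrt{\xi_sU_s}.$$

The inner product on the right is at most $(\alpha_{s-1}+L_{s-1})/2$. In the sum over steps, $M_s$ has weight 1 for $1\le s<S$ and weight $\theta\ge1/2$ for $s=S$. Lemma 5 thus yields

$$\sum_s\mathrm{Av}_s\langle g_{t,j},q_{t,j}-y_s\rangle\le-3\alpha-\frac Q{192}+\frac{72}m\Gamma+\frac{\alpha+L}4+\sqrt{\xi U}. \tag{11}$$

We now absorb the movement terms. The vector $\ell_s$ is within Euclidean distance $\sqrt{\lambda\xi_s}$ of $\theta a_s+(1-\theta)a_{s-1}$, so $L\le2\alpha+2\xi$. Also $U_s\le Q_s+Q_{s-1}+L_{s-1}$, so $U\le2(Q+\alpha+\xi)$. Consequently,

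$$\frac L2+\frac{\alpha+L}4-3\alpha-\frac Q{192}\le-\frac{Q+\alpha}{192}+\frac32\xi\le-\frac U{384}+2\xi.$$

Combine this with Lemma 4 and (9)–(11). The slack $D$ cancels, leaving

$$r\le\frac{\lambda R^2}2+\frac{12\gamma R^2v}K+\frac{72}m\Gamma+2\xi+3\sqrt{\xi U}-\frac U{768}.$$

The last two terms sum to at most $1728\xi$. By Lemma 5, (7) and (5),

$$Kr=\mathcal O\Big(K\lambda R^2+\frac{K^2v}\lambda+\gamma R^2v+\frac{Kd\Lambda}{m\gamma}\Big)=\mathcal O\Big(R\sqrt v\Big[K^{3/2}+\sqrt{\frac{Kd\Lambda}m}\Big]+\frac{GRKd\Lambda}m\Big).$$

Each copy contributes $NKr$ to the regret against $u$. At most $3K$ rounds lie outside complete steps. They cost at most $6NKGR$, which is absorbed because $v\ge G^2$.

Finally, $n\le5B$ gives $K\le17nB$ and $K/m\le17B/n$. With $n_\star=(d\Lambda/B^2)^{1/4}$, the choice (5) satisfies $\min\{n_\star,5B\}\le n\le5+n_\star$. Hence

$$(nB)^{3/2}+\sqrt{d\Lambda B/n}=\mathcal O\big(\Psi(B,d\Lambda)\big).\qquad∎$$

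## C Omitted Proof Details for Lower Bounds

Fix a deterministic one-gradient algorithm and a target agent $i$. On the cycle, let $\tau=N/4$ and choose two opposite arcs $S_0\ni i$ and $S_1$ of $\tau$ agents each. Their distance is $\tau+1$. Since $N\asymp\rho^{-1/2}$, Theorem 2 amounts to a lower bound of order $NR\sqrt v\,\Psi(N,d)$.

A *pulse* of length $p$ and slope $\delta$ is the sequence $\delta\min\{r,p+1-r\}$, $r\in[p]$. Its entries are at most $\delta p$, and its sum is at least $\delta p^2/4$.

### C.1 Small Dimension

Suppose that $d<10^4N^2$, so that $\Psi(N,d)=\mathcal O(N^{3/2})$. Here the linear construction of Anonymous (2026) suffices, and we recall it for completeness. For $N=1$, take $\tau=1$ and $S_1=\{1\}$.

Let $J=\lceil\tau v/G^2\rceil$ and $\delta^2=v/(4J\tau)$. The agents of $S_1$ receive linear losses in the first coordinate. The coefficients form $J$ consecutive pulses of length $\tau$ and slope $\delta$, multiplied by independent uniform signs. All other losses are zero. Then $V_T\le4J\tau\delta^2=v$, and all gradients have norm at most $\delta\tau\le G$.

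During each pulse, the decisions of agent $i$ are independent of its sign, so their expected loss is zero. Khintchine's inequality gives

$$\mathbb E\,\mathrm{Reg}_T(i)\ge\frac N4\cdot\frac{\delta\tau^2}4\cdot R\sqrt{J/2}=\Omega\big(NR\,N^{3/2}\sqrt v\big).$$

Some choice of signs attains this bound. This proves both theorems when $d<10^4N^2$.

### C.2 Hard Episodes

From now on, let $d\ge10^4N^2$ and $H=\lceil\sqrt d\rceil$. An *episode* consists of $3H$ rounds.

**Lemma 6.** *Let $\Phi=\sqrt d$, or, on the cycle, let $\Phi=N^{3/4}d^{3/8}$. Fix the losses before an episode, numbers $\delta,\zeta>0$, and a subspace $E$ with $\dim E\ge d/5$. There are convex differentiable losses $h_{t,j}$ on $\mathbb R^d$ for the episode, depending only on the projection onto $E$, such that:*

*(a) All losses vanish at the origin, and they vanish identically in the first and last rounds. Everywhere, $\|\nabla h_{t,j}\|\le3\delta H$ and $\|\nabla h_{t,j}-\nabla h_{t-1,j}\|\le4\delta$ within the episode.*

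*(b) Every decision $x$ made in round $t$ satisfies $\frac1N\sum_jh_{t,j}(x)\ge-\zeta$.*

*(c) The observed gradients $g_{t,j}$ satisfy $\big\|\frac1N\sum_{t,j}g_{t,j}\big\|=\Omega(\delta\sqrt H\,\Phi)$.*

*Proof.* Number the rounds $1,\dots,3H$ and put $c_t=\delta\min\{t-1,H,3H-t\}$. For $\epsilon>0$ and a vector $z$ of any length, define

$$\varphi(z)=\sqrt{\epsilon^2+\|z_+\|^2}-\epsilon,$$

where $z_+$ is the coordinatewise positive part. This function is convex, differentiable, nonnegative, 1-Lipschitz and at least $\|z_+\|-\epsilon$. Appending a zero coordinate leaves its value and partial derivatives unchanged, and the new partial derivative is zero.

Both constructions add one term at a time. Before each addition, we run the algorithm through the whole episode on the current losses. A *fresh vector* is a unit vector in $E$ orthogonal to all earlier fresh vectors of the episode and to all decisions and queries made during the episode in that run. We use at most $3H$ fresh vectors. There are thus at most $6NH+3H<d/5$ constraints, and a fresh vector always exists.

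Two runs *agree* through a round if all decisions, queries and answers coincide through that round.

**Construction for $\Phi=\sqrt d$.** Let $\mu(a,b)=a+\varphi(b-a)$. This function is convex, its partial derivatives are nonnegative and sum to one, and $\mu(a,b)\ge b-\epsilon$. Instance 0 has zero losses. To form instance $l$, choose a fresh vector $e_l$ and give every agent the loss $c_tF_l$, where

$$F_l(x)=\mu\Big(\langle e_1,x\rangle,\ \mu\big(\langle e_2,x\rangle,\ \dots\ \mu(\langle e_{l-1},x\rangle,\langle e_l,x\rangle)\dots\big)\Big),\qquad F_1(x)=\langle e_1,x\rangle.$$

We claim that the runs on instances $l-1$ and $l$ agree through round $l-1$. This is trivial for $l=1$. If it holds for $l$, those two runs make the same queries through round $l$. These queries are therefore orthogonal to both $e_l$ and $e_{l+1}$. At such points $F_{l+1}$ and $F_l$ have equal values and gradients, which proves the claim for $l+1$.

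Use instance $3H$. Property (a) is immediate. By the claim, all its decisions equal those of instance $3H-1$, so they are orthogonal to $e_{3H}$. Hence $F_{3H}\ge-3H\epsilon$ at every decision, which gives (b) for small $\epsilon$. Every gradient of $F_{3H}$ is a convex combination of the $e_l$. Testing against the unit vector $\sum_le_l/\sqrt{3H}$ gives

$$\Big\|\frac1N\sum_{t,j}g_{t,j}\Big\|\ge\frac{\sum_tc_t}{\sqrt{3H}}\ge\frac{\delta H^{3/2}}{\sqrt3},$$

which is (c).

**Construction for $\Phi=N^{3/4}d^{3/8}$.** Let $n=\lfloor\sqrt{H/\tau}\rfloor$. Place $M=\lfloor H/(n\tau)\rfloor$ consecutive windows of length $n\tau$ inside rounds $H+1,\dots,2H$, where $c_t=\delta H$. Each window has its own fresh vectors $e_0,\dots,e_n$ and *links*

$$b_1=e_1-e_0/\sqrt n,\qquad b_l=e_l-e_{l-1}\quad(2\le l\le n).$$

Throughout the episode, every agent in $S_a$, $a\in\{0,1\}$, has the loss $c_t\varphi(z^a(x))$. The vector $z^a(x)$ lists $\langle b_l,x\rangle$ over all windows and all $l\equiv a\pmod 2$. During a window, the agents of $S_0$ have the additional loss $p_t\langle e_0,x\rangle$, where $(p_t)$ is a pulse of length $n\tau$ and slope $\delta$. All other agents have zero losses. Links held by the same arc are orthogonal and have norm at most $\sqrt2$, so (a) holds.

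We choose the vectors window by window, in time order. Consider a window that starts after round $t_0$. Instance $-1$ contains the terms of all earlier windows. Instance 0 adds the pulse with a fresh $e_0$. Instance $l\ge1$ adds link $b_l$ with a fresh $e_l$.

We claim that the runs on instances $l-1$ and $l$ agree through round $t_0+l\tau$. For $l=0$, this holds because the pulse starts after $t_0$. Suppose it holds for $l-1$. Instances $l-2$ and $l-1$ differ only on the arc $S_{(l-1)\bmod2}$. The other arc is more than $\tau$ edges away, so it makes the same queries in both runs through round $t_0+l\tau$. These queries are orthogonal to both $e_{l-1}$ and $e_l$, and hence to $b_l$. Adding $b_l$ to that arc therefore changes no answer through this round, which proves the claim.

Taking $l=n$ shows that all decisions during the window are orthogonal to $e_n$. The claim for later windows shows that their terms leave these decisions unchanged. For such a decision $x$, telescoping and Cauchy–Schwarz give

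$$-\langle e_0,x\rangle=\sqrt n\sum_{l=1}^n\langle b_l,x\rangle\le n\big(\|z^0(x)_+\|+\|z^1(x)_+\|\big).$$

Since $np_t\le\delta n^2\tau\le\delta H$, the average loss at $x$ is at least $-\delta H\epsilon/2$. Outside the windows, all losses are nonnegative. This proves (b) for small $\epsilon$.

Finally, the vector $e_0+n^{-1/2}\sum_{l\ge1}e_l$ of a window has norm $\sqrt2$. It is orthogonal to all links and to the vectors of every other window. Its inner product with $\frac1N\sum_{t,j}g_{t,j}$ is therefore $\frac14\sum_tp_t\ge\delta(n\tau)^2/16$. Bessel's inequality gives

$$\Big\|\frac1N\sum_{t,j}g_{t,j}\Big\|\ge\sqrt{\frac M2}\cdot\frac{\delta(n\tau)^2}{16}\ge\frac{\delta\sqrt H\,(n\tau)^{3/2}}{32}.$$

Since $n\tau\ge\frac12\sqrt{H\tau}$, this is (c). ∎

### C.3 Proofs of Theorems 2 and 3

For $d\ge10^4N^2$, we have $N^{3/2}\le N^{3/4}d^{3/8}$. It therefore suffices to prove a bound $\Omega(NR\sqrt v\,\Phi)$ for each $\Phi$ in Lemma 6. Set

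$$J=\lceil dv^2/G^4\rceil\ge d,\qquad\delta=\frac1{200}\sqrt{\frac v{JH}}.$$

We use $J$ episodes, which occupy $3JH\le T$ rounds. The remaining losses are zero.

**Provisional losses.** Fix a subspace $Y$ of dimension $\lceil d/2\rceil$. All provisional gradients will lie in $Y$. Define

$$s_k=\frac1N\sum g_{t,j},\qquad\Sigma_k=\frac1N\sum g_{t,j}g_{t,j}^\top,$$

where the sums run over all agents and the first $k$ episodes. We view $\Sigma_k$ as an operator on $Y$.

Before episode $k$, let $E'$ be spanned by eigenvectors for the $\lceil\frac12\dim Y\rceil$ smallest eigenvalues of $\Sigma_{k-1}$. Apply Lemma 6 with $E=E'\cap s_{k-1}^\perp$, whose dimension is at least $d/4-1\ge d/5$. Each increment $s_k-s_{k-1}$ is then orthogonal to $s_{k-1}$, so

$$\|s_J\|=\Omega\big(\delta\sqrt{JH}\,\Phi\big)=\Omega\big(\sqrt v\,\Phi\big). \tag{12}$$

The increment $\Sigma_k-\Sigma_{k-1}$ is positive semidefinite, is supported on $E'$, and has trace at most $\Theta=27\delta^2H^3$. The subspace $E'$ is invariant under $\Sigma_{k-1}$, whose eigenvalues there are at most $4\operatorname{tr}(\Sigma_{k-1})/d$. Hence $\|\Sigma_k\|\le\max\{\|\Sigma_{k-1}\|,\,4J\Theta/d+\Theta\}$. Using $J\ge d$ and $H^2\le4d$, we obtain

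$$\|\Sigma_J\|\le5J\Theta/d\le540\,JH\delta^2. \tag{13}$$

**The comparator.** The provisional run is now fixed. Let $e=s_J/\|s_J\|$. Draw $w$ uniformly from the sphere of radius $R/2$ in $Y^\perp$, and set

$$u=-\tfrac R2e+w\in\mathcal X.$$

Let $P_k$ be the orthogonal projector onto the vectors of $Y^\perp$ that are orthogonal to every decision and query of episode $k$. With $d'=\dim Y^\perp$, its rank satisfies $r_k\ge d'-6NH\ge d'/2$. Define

$$\psi_k=\frac{P_kw}{\|P_kw\|^2},\qquad\beta_k=\frac R2\|\psi_k\|\ge1.$$

Then $\langle\psi_k,u\rangle=1$, and $\psi_k$ is orthogonal to all decisions and queries of episode $k$. The variable $\beta_k^{-2}$ has the $\mathrm{Beta}(r_k/2,(d'-r_k)/2)$ distribution, or equals 1 if $r_k=d'$. Thus

$$\mathbb E\beta_k^4=\frac{(d'-2)(d'-4)}{(r_k-2)(r_k-4)}\le9,\qquad\mathbb E\beta_k^2\le3. \tag{14}$$

**The actual losses.** For $t$ in episode $k$, define

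$$f_{t,j}(x)=h_{t,j}\big(x-\langle\psi_k,x\rangle u\big)+\langle\psi_k,x\rangle\langle g_{t,j},u\rangle.$$

This function is convex and differentiable. Write $x'=x-\langle\psi_k,x\rangle u$. Since provisional gradients lie in $Y$,

$$\nabla f_{t,j}(x)=\nabla h_{t,j}(x')+\frac R2\big\langle\nabla h_{t,j}(x')-g_{t,j},\,e\big\rangle\psi_k. \tag{15}$$

At every decision and query of the episode, $x'=x$ and $f_{t,j}(x)=h_{t,j}(x)$. At the point queried by agent $j$ in round $t$, (15) equals $g_{t,j}$. By induction on $t$, the deterministic algorithm has the same run on $f$ as on $h$. At the comparator, however,

$$f_{t,j}(u)=h_{t,j}(0)+\langle g_{t,j},u\rangle=\langle g_{t,j},u\rangle.$$

Choose the tolerance $\zeta$ sufficiently small at the outset. Lemma 6(b) and (12) then give, for almost every $w$,

$$\mathrm{Reg}_T(i)\ge N\Big(\frac R2\|s_J\|-3JH\zeta\Big)=\Omega\big(NR\sqrt v\,\Phi\big).$$

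**Variation and gradient norms.** The losses $f_{t,j}$ vanish identically at both ends of each episode, so transitions between episodes contribute no variation. Within episode $k$, (15) and Lemma 6(a) give

$$\delta_{t,j}\le\beta_k\big(8\delta+|\langle g_{t,j},e\rangle|+|\langle g_{t-1,j},e\rangle|\big).$$

Only $\beta_k$ depends on $w$ in this bound. Squaring, summing, and applying (13) and (14), we obtain

$$\mathbb EV_T\le9\big(192JH\delta^2+2\|\Sigma_J\|\big)\le11448\,JH\delta^2<v/3.$$

By Markov's inequality, some $w$ satisfies both $V_T\le v$ and $\sum_k\beta_k^4\le27J$. For this $w$, (15) yields

$$\|\nabla f_{t,j}\|\le9\delta H\beta_k\le9\delta H(27J)^{1/4}\le\frac{21}{200}\sqrt{vH}\,J^{-1/4}\le G.$$

The resulting fixed loss sequence satisfies Assumption 2 and $V_T\le v$. Taking $\Phi=\sqrt d$ proves Theorem 3. Taking the larger of the two values of $\Phi$ proves Theorem 2. ∎
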